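# Distributed motion and scaling control of rigid formations without a high-gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion parameters allow a rigid formation to translate, rotate and scale without a common frame of coordinates, but the known stability guarantee asks the shape gain to dominate the commanded speed. We remove this requirement by redesigning the controller. The new law uses the same measurements, needs no memory or communication, and is linear in the gain $c$ and the commanded velocities. It applies to infinitesimally rigid shapes whose points are distinct and span $\mathbb R^m$, $m\ge2$. For every $c>0$ the maneuver is locally exponentially stable with rate $c$, provided that the speeds are bounded by some multiple of the formation's size, and that the size is bounded away from zero and has a bounded derivative. The rate does not depend on the speed, while the guaranteed region of attraction shrinks polynomially with the ratio of speed to gain. For generic rigid planar shapes with at least five agents, a linear version of the law converges globally, up to a constant similarity.

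## I. INTRODUCTION

Distance-based formation control lets a team of agents hold a rigid shape while each agent works in its own frame of coordinates [3], [4]. The lack of a common frame becomes an obstacle once the team has to move. An agent must then infer its direction of travel from the positions of its neighbors. A shape error thus produces a velocity error proportional to the speed, which can in turn enlarge the shape error.

Garcia de Marina, Jayawardhana and Cao turned the distance mismatches studied in [5] into design parameters for translation and rotation [2], and then for scaling [1]. The main theorem of [1] concerns infinitesimally and minimally rigid shapes in 2D and 3D. It gives local exponential stability when the gain $c$ of the gradient term exceeds a threshold $c^*$, which grows with the commanded speed. The threshold is a real feature of that controller: we show in Section V that an equilateral triangle is unstable below it. Later designs based on displacements [6], complex Laplacians [7] and affine formations [8] also treat the motion as a perturbation, and ask for a large gain or a small speed. Almost global convergence is known in other settings, such as acyclic triangulated graphs [9], or static planar shapes with internal states and communication [10].

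In this paper we construct a controller with the following properties, for the shapes and maneuvers of Definitions 2.1 and 2.2:

i) For every $c>0$, and however fast the maneuver is, the formation converges locally to it with rate $c$ (Theorem 4.2).

ii) The translational, angular and scaling velocities may all vary in time. The shape itself may change within a compact family of admissible shapes. The dimension is any $m\ge 2$, and the rigidity need not be minimal.

iii) In the plane, for a fixed scale-free shape satisfying a condition that is generic for five or more agents, a linear law converges from every initial condition, again for every $c>0$. Here, as in [7], the initial condition determines a constant scale factor (Theorem 4.4).

One could of course raise the gain in [1] whenever the speed increases. Our result differs from this in two ways. Firstly, the control action is linear in the gain and the commanded velocities, so the motion term changes sign with the command and contains no gain scheduled on the speed. Secondly, every linearized shape error decays at a rate between $c$ and $2c$ at all speeds (Proposition 4.1). The stiffness of the formation and its speed can therefore be chosen independently. To our knowledge, no earlier controller without a common frame achieves this on general rigid graphs.

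Our strategy is to make the motion conserve a quadratic form of the error. The form is indefinite, as if a few agents had negative mass. Stability arguments with forms that are definite only under constraints are classical, as is the moving frame that we use in the nonlinear analysis [11], [12]. Skew-symmetric terms that equalize decay rates appear, without graph constraints, in [13]. Locally fitted rotations were used for formation control in [14]. The new ingredients are a form that vanishes on all rigid motions (Lemma 3.1), and a proof that infinitesimal rigidity allows the required skew-symmetric term to be supported on the sensing graph (Lemma 3.3).

Section II fixes the notation and the class of maneuvers. Section III designs the controller and Section IV proves its stability. Section V solves two examples in closed form.

## II. PRELIMINARIES

We consider $n\ge m+1$ agents in $\mathbb R^m$, $m\ge2$, and set $\ell=m(m+1)/2$. A configuration $q\in\mathbb R^{mn}$ stacks the points $q_1,\dots,q_n$. We write $q_{ij}=q_j-q_i$ and $\hat x=x/\|x\|$. Maps of $\mathbb R^m$, including $m\times m$ matrices, act on stacked vectors agent by agent. If $q_c$ is the centroid of $q$, then the *size* of $q$ is $\sigma(q)=\|q-\mathbf 1\otimes q_c\|$ and its *shape* is $(q-\mathbf 1\otimes q_c)/\sigma(q)$.

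### A. Graphs and rigidity theory

The sensing graph $\mathbb G=(\mathcal V,\mathcal E)$ is undirected, and $\mathcal N_i$ is the set of neighbors of agent $i$. A matrix with $n\times n$ blocks is *distributed* if its block $(i,j)$ vanishes whenever $i\ne j$ and $(i,j)\notin\mathcal E$.

A *rigid field* is a map $r(z)=b+\Omega z$ with $\Omega^T=-\Omega$. These fields form a space of dimension $\ell$. We denote by $\mathcal T(q)$ the space of all vectors $r(q)$, and by $P(q)$ the orthogonal projector onto $\mathcal T(q)^\perp$. Every $w\in\mathcal T(q)$ satisfies $q_{ij}^T(w_j-w_i)=0$ for all pairs $i,j$. The framework $(\mathbb G,q)$ is *infinitesimally rigid* if every $w$ that satisfies these equations on the edges belongs to $\mathcal T(q)$.

**Definition 2.1.** A configuration $q$ is *admissible* if its points are distinct, $q_1,\dots,q_{m+1}$ are affinely independent, and $(\mathbb G,q)$ is infinitesimally rigid.

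For admissible $q$ we have $\dim\mathcal T(q)=\ell$. Moreover, the vectors $q_{ij}$, $j\in\mathcal N_i$, span $\mathbb R^m$ for each $i$. Indeed, let $w_i$ be orthogonal to them and put $w_j=0$ for $j\neq i$. Then $w\in\mathcal T(q)$, so $w_i$ is orthogonal to $q_{ij}$ for all $j\in\mathcal V$, and hence $w_i=0$.

We fix a compact set $\mathcal S$ of admissible shapes, which we may take to be closed under rotations. The letter $C$ denotes constants that depend only on $\mathbb G$ and $\mathcal S$ and may change from line to line.

### B. Frames of coordinates and maneuvers

Agent $i$ has position $p_i$ and measures $z_{ij}=p_j-p_i$, $j\in\mathcal N_i$, in its own orthonormal frame. Since the frames are unrelated, a desired trajectory can only be specified up to a constant *rigid displacement* $g(z)=Qz+a$, $Q\in SO(m)$.

**Definition 2.2.** A *maneuver* is a $C^1$ curve $q(t)$, $t\ge0$, whose shape stays in $\mathcal S$ and whose size $\sigma(t)=\sigma(q(t))$ satisfies

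$$\sigma(t)\ge\sigma_0,\qquad |\dot\sigma(t)|\le\nu\sigma_0,\qquad \|\dot q(t)\|\le\nu\sigma(t)\tag{1}$$

for some constants $\sigma_0>0$ and $\nu\ge0$.

The constant $\nu$ may be arbitrarily large. When $\mathcal S$ consists of the rotations of one shape, a maneuver is a combination of translation, rotation and scaling. This includes the motions designed in [1], namely constant translational and angular velocities together with linear growth or with a positive periodic scale.

We record three estimates. By compactness of $\mathcal S$, every affine map $f(z)=b+Az$ satisfies

$$\|A\|\le C\|f(q)\|/\sigma(q)\tag{2}$$

when the shape of $q$ is in $\mathcal S$. By (1) we have $\sigma(t)\le\sigma(\tau)(1+\nu|t-\tau|)$, and hence $\|q(t)-q(\tau)\|\le\sigma(\tau)(1+\nu|t-\tau|)^2$. Therefore

$$\|f(q(t))\|\le C(1+\nu|t-\tau|)^2\,\|f(q(\tau))\|\qquad\text{for all }t,\tau\ge0.\tag{3}$$

Finally, for a gain $c>0$ we define $\kappa=1+\nu/c$. Since $1+\nu\theta\le\kappa(1+c\theta)$ for $\theta\ge0$,

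$$e^{-c\theta}(1+\nu\theta)^2\le2\kappa^2,\qquad (c+\nu)\int_0^\infty e^{-c\theta}(1+\nu\theta)^2\,d\theta\le5\kappa^3.\tag{4}$$

## III. MOTION AND SCALING OF RIGID FORMATIONS

The agents are single integrators,

$$\dot p_i=u_i.\tag{5}$$

In our notation, the controller of [1] is

$$u_i=\sum_{j\in\mathcal N_i}\big(c\,(\|z_{ij}\|-\|q_{ij}\|)+\mu_{ij}\big)\hat z_{ij},\tag{6}$$

where the parameters satisfy $\sum_j\mu_{ij}\hat q_{ij}=v_i$ and $v=\dot q$. This condition makes $q(t)$ a solution, but it does not constrain the effect of the motion term on nearby solutions.

We will instead prescribe the whole linearization $\dot x=Kx$ about $q(t)$. The matrix $K$ has to be distributed. Since every displaced copy of $q(t)$ must also be a solution, we need

$$K\,r(q)=\Omega v\qquad\text{for every rigid field } r(z)=b+\Omega z.\tag{7}$$

In addition we require, for a symmetric block diagonal matrix $M(q)$,

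$$MK+K^TM+\dot M=-2cM,\tag{8}$$

where $\dot M$ is the derivative of $M$ at $q$ in the direction $v$. Condition (8) says that $x^TMx'$ is proportional to $e^{-2ct}$ for any two solutions $x$ and $x'$, whatever the maneuver. Translations do not decay, so a bounded $M$ of this kind cannot be uniformly positive definite.

### A. Design of the distributed parameters

Let $\varepsilon>0$. For $j<i$ set $\gamma_{ij}=1$ if $i\le m+1$, set $\gamma_{ij}=\varepsilon$ if $j\le m+1<i$, and set $\gamma_{ij}=0$ otherwise. Put $\gamma_{ji}=-\gamma_{ij}$ and define

$$M(q)=\operatorname{diag}\{M_i\},\qquad M_i=\sum_{j\ne i}\gamma_{ij}\,\hat q_{ij}\hat q_{ij}^T.\tag{9}$$

The sum involves only the desired shape, so the pairs in it need not be edges.

**Lemma 3.1.** There exist $\varepsilon>0$ and $C_0>0$ such that, for every $q$ with shape in $\mathcal S$:

a) $w^TMw'=0$ for all $w,w'\in\mathcal T(q)$;

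b) $M$ is invertible and has exactly $\ell$ negative eigenvalues;

c) every $\xi\in\mathcal T(q)^\perp$ satisfies

$$\|\xi\|^2\le C_0\,\xi^TM\xi+C_0^2\,\|(I-P)M\xi\|^2.\tag{10}$$

Part a) holds for every configuration with distinct points.

*Proof.* a) We have $w^TMw'=\sum_{i\ne j}\gamma_{ij}(\hat q_{ij}^Tw_i)(\hat q_{ij}^Tw_i')$. Since $\hat q_{ij}^Tw_i=\hat q_{ij}^Tw_j$, and likewise for $w'$, the product of the two brackets is symmetric in $i,j$. The sum vanishes because $\gamma_{ij}=-\gamma_{ji}$.

b) Let $i\le m+1$ and first take $\varepsilon=0$. The $m$ vectors $\hat q_{ij}$ with $j\le m+1$, $j\neq i$, form a basis. By Sylvester's law of inertia, $M_i$ is invertible with $m+1-i$ negative eigenvalues. By compactness this persists on all of $\mathcal S$ for a small $\varepsilon>0$, which we now fix. For $i>m+1$ the vectors $\hat q_{ij}$, $j\le m+1$, span $\mathbb R^m$, so $M_i$ is positive definite. The number of negative eigenvalues is $\sum_{i\le m+1}(m+1-i)=\ell$.

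c) Both $M$ and $P$ depend only on the shape, and they do so continuously. Suppose that (10) fails for each $C_0=1,2,\dots$ at some shape and some unit vector. Passing to a limit, we find $q\in\mathcal S$ and a unit vector $\xi\perp\mathcal T(q)$ with $(I-P)M\xi=0$ and $\xi^TM\xi\le0$. By a), the form $M$ is then nonpositive on $\mathcal T(q)\oplus\mathbb R\xi$. This space has dimension $\ell+1$, which contradicts b). ∎

The next two lemmas show that (7) and (8) can be solved on the sensing graph.

**Lemma 3.2.** Let $q$ be admissible, let $\alpha:\mathbb R^m\to\mathbb R^m$ be affine, and let $f_1,\dots,f_n\in\mathbb R$. If

$$f_j-f_i=\tfrac12\big(\alpha(q_i)+\alpha(q_j)\big)^Tq_{ij}\tag{11}$$

holds on all edges, then it holds for all pairs $i,j$.

*Proof.* Write $\alpha(z)=\nabla\phi(z)+\Omega z$, where $\phi$ is a polynomial of degree at most two and $\Omega$ is skew-symmetric. The right-hand side of (11) equals $\phi(q_j)-\phi(q_i)+q_j^T\Omega q_i$. Replacing $f_i$ by $f_i-\phi(q_i)$, we may assume $\phi=0$.

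For $y\in\mathbb R^m$ define $w_i=f_i\,y-(y^Tq_i)\,\Omega q_i$. Since $q_{ij}^T\Omega q_i=q_{ij}^T\Omega q_j=q_j^T\Omega q_i$, every pair satisfies

$$q_{ij}^T(w_j-w_i)=(y^Tq_{ij})\,\big(f_j-f_i-q_j^T\Omega q_i\big).$$

The right-hand side vanishes on the edges, so $w\in\mathcal T(q)$. Hence it vanishes for all pairs and all $y$. The choice $y=q_{ij}\ne0$ gives (11). ∎

Fix a basis $r_1,\dots,r_\ell$ of the rigid fields and let $U=[\,r_1(q)\ \cdots\ r_\ell(q)\,]$. The following proof is modeled on the duality between static and infinitesimal rigidity [15].

**Lemma 3.3.** Let $q$ be admissible and $N\in\mathbb R^{mn\times\ell}$. There is a distributed skew-symmetric matrix $\Sigma$ with $\Sigma U=N$ if and only if $U^TN$ is skew-symmetric.

*Proof.* Necessity is clear. For sufficiency, let $Y\in\mathbb R^{mn\times\ell}$ satisfy $\operatorname{tr}(Y^T\Sigma U)=0$ for every distributed skew-symmetric $\Sigma$. It is enough to show that $\operatorname{tr}(Y^TN)=0$. The assumption on $Y$ means that the blocks of $X=YU^T$ satisfy $X_{ij}=X_{ji}^T$ whenever $i=j$ or $(i,j)\in\mathcal E$. We claim that this holds for all pairs.

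Row $a$ of $X_{ij}$ is the value at $q_j$ of a rigid field that depends only on $i$ and $a$. Thus, for all $i,j$,

$$(X_{ij})_{ab}=S^i_{ab}+(W^i_{ab})^Tq_{ij},$$

where $S^i=X_{ii}$ is symmetric and the vectors $W^i_{ab}\in\mathbb R^m$ have components $W^i_{abk}=-W^i_{akb}$. Put $T^i_{ab}=W^i_{ab}-W^i_{ba}$ and $\alpha^i_{ab}=W^i_{ab}+W^i_{ba}$. The skew-symmetric and symmetric parts of the equation $X_{ij}=X_{ji}^T$ are

$$q_{ij}^T\big(T^j_{ab}-T^i_{ab}\big)=0,\tag{12}$$

$$S^j_{ab}-S^i_{ab}=\tfrac12\big(\alpha^i_{ab}+\alpha^j_{ab}\big)^Tq_{ij}.\tag{13}$$

Since (12) holds on the edges, the stacked vector $(T^i_{ab})_{i\in\mathcal V}$ lies in $\mathcal T(q)$ for each $a,b$. Hence (12) holds for all pairs, and $T^i_{ab}$ is the value at $q_i$ of an affine map that does not depend on $i$. The identity

$$2W^i_{abk}=T^i_{abk}-T^i_{bka}+T^i_{kab}$$

shows that $\alpha^i_{ab}$ is also the value at $q_i$ of such a map. Lemma 3.2 now extends (13) to all pairs, which proves the claim.

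We have shown that $YU^T=UY^T$. As $U$ has full column rank, it follows that $Y=US$ for a symmetric $\ell\times\ell$ matrix $S$. Then $\operatorname{tr}(Y^TN)=\operatorname{tr}(S\,U^TN)=0$. ∎

**Proposition 3.4.** For every $q$ with shape in $\mathcal S$, every $v\in\mathbb R^{mn}$ and every $c\ge0$, there is a distributed matrix $K(q,v,c)$ satisfying (7) and (8). It is continuous in $q$, linear in $(v,c)$, and

$$\|K\|\le C\big(c+\|v\|/\sigma(q)\big).\tag{14}$$

*Proof.* Let $\dot U$ be the derivative of $U$ in the direction $v$, so that (7) reads $KU=\dot U$. Define

$$N=M\dot U+\big(\tfrac12\dot M+cM\big)U.$$

By Lemma 3.1 a), $U^TMU$ vanishes identically. The matrix $U^TN+N^TU$ equals the derivative of $U^TMU$ in the direction $v$ plus $2c\,U^TMU$, so it is zero. By Lemma 3.3 the equation $\Sigma U=N$ has distributed skew-symmetric solutions. Take the one of least Frobenius norm and set

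$$K=M^{-1}\big(\Sigma-\tfrac12\dot M\big)-cI.\tag{15}$$

This matrix is distributed because $M$ is block diagonal. It is linear in $(v,c)$, and substitution gives (7) and (8).

The set of solutions $\Sigma$, as well as $M$ and $\dot M$, is unchanged when $q$ is translated or when $(q,v)$ is multiplied by a positive number. So it suffices to prove continuity and (14) for $q\in\mathcal S$. By Lemma 3.3, the map $\Sigma\mapsto\Sigma U$ has the constant rank $mn\ell-\ell(\ell+1)/2$ on $\mathcal S$. Its pseudoinverse is therefore continuous in $q$, and compactness gives (14). ∎

### B. Design of the controller

Let $R_i$ be the orthogonal factor in the polar decomposition of $\sum_{j\in\mathcal N_i}z_{ij}q_{ij}^T$. It is the orthogonal matrix that best maps the desired relative positions of agent $i$ onto the measured ones. With $v=\dot q(t)$ and $K=K(q(t),\dot q(t),c)$, we propose

$$u_i=R_i\Big(v_i+\sum_{j\in\mathcal N_i}K_{ij}\big(R_i^Tz_{ij}-q_{ij}\big)\Big).\tag{16}$$

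If all the $z_{ij}$ are multiplied by an orthogonal matrix $Q$, then $R_i$ becomes $QR_i$ and $u_i$ becomes $Qu_i$. Hence each agent can evaluate (16) in its own frame. The action is linear in $(v,c)$.

Replacing $(q,v)$ by $(Qq,Qv)$, with $Q$ a rotation, changes $K_{ij}$ to $QK_{ij}Q^T$ and $R_i$ to $R_iQ^T$, and leaves $u_i$ unchanged. The maneuver may therefore be given in its body frame. Consider a fixed shape with scale $s(t)$ and body velocities ${}^bv(t)$ and ${}^b\omega(t)$. Then $K$ is a linear combination of constant matrices, whose coefficients are $c$, $\dot s/s$ and the components of ${}^bv/s$ and ${}^b\omega$. Like the parameters in [1], these matrices are computed centrally before the mission, and the commands are known to all the agents.

**Lemma 3.5.** Along a maneuver, for $p=q+x$ with $\|x\|\le\sigma/C$, the law (16) is well defined and smooth in $x$, and

$$u=\dot q+Kx+h(t,x),\qquad\|h(t,x)\|\le C(c+\nu)\|x\|^2/\sigma.\tag{17}$$

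*Proof.* At $x=0$, the matrix $\sigma^{-2}\sum_jz_{ij}q_{ij}^T$ is positive definite, uniformly on $\mathcal S$. So $R_i$ is smooth in $x/\sigma$ near zero, and $R_i=I+\Theta_i+O(\|x\|^2/\sigma^2)$, where $\Theta_i$ is skew-symmetric and linear in $x/\sigma$. The first-order term of (16) is

$$\Theta_iv_i+\sum_{j\in\mathcal N_i}K_{ij}\big(x_j-x_i-\Theta_iq_{ij}\big).$$

Applying (7) to constant fields gives $K_{ii}=-\sum_{j\in\mathcal N_i}K_{ij}$. Applying it to $r(z)=\Theta_i(z-q_i)$ gives $\sum_{j\in\mathcal N_i}K_{ij}\Theta_iq_{ij}=\Theta_iv_i$. The first-order term is therefore $(Kx)_i$. The remainder is at most $C(\|v\|/\sigma+\|K\|)\|x\|^2/\sigma$, and (1) and (14) give (17). ∎

## IV. STABILITY ANALYSIS

We start with the linearized system. Along a maneuver we write $P(t)=P(q(t))$, and we have $\|K(t)\|\le C(c+\nu)$.

**Proposition 4.1.** Let $q(t)$ be a maneuver and $c>0$. Let $x$ solve $\dot x=K(t)x$, and let $\xi=Px$ be its shape error. Then

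$$\|\xi(t)\|\le C\kappa^3e^{-c(t-\tau)}\|\xi(\tau)\|,\qquad t\ge\tau\ge0.\tag{18}$$

If $\xi(0)\ne0$, then all limit points of $t^{-1}\log\|\xi(t)\|$ as $t\to\infty$ lie in $[-2c,-c]$.

*Proof.* By (7), $r(q(t))$ solves $\dot x=Kx$ for every fixed rigid field $r$. Write $x=\xi+\rho_t(q)$, where $\rho_t$ is a $C^1$ curve of rigid fields. Then

$$\dot\xi=K\xi-\dot\rho_t(q).$$

Differentiating $r(q)^T\xi=0$ for a fixed $r$ gives $r(q)^T\dot\rho_t(q)=r(q)^T(K+K^T)\xi$. The choice $r=\dot\rho_t$ yields

$$\|\dot\rho_t(q(t))\|\le C(c+\nu)\|\xi(t)\|.\tag{19}$$

We now bound the two terms on the right of (10). Put $\theta=t-\tau$ and

$$\eta(t)=\|(I-P)M\xi\|=\max\big\{r(q(t))^TM\xi:\ \|r(q(t))\|=1\big\}.$$

For a fixed $r$, Lemma 3.1 a) gives $r(q)^TM\xi=r(q)^TMx$. By (8), this quantity is proportional to $e^{-2ct}$. Using (3) in both directions of time, we obtain

$$\frac{e^{-2c\theta}\,\eta(\tau)}{C(1+\nu\theta)^2}\le\eta(t)\le C(1+\nu\theta)^2e^{-2c\theta}\|\xi(\tau)\|.\tag{20}$$

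Next let $V=\xi^TM\xi$. By (8) and (19),

$$\dot V+2cV=-2\dot\rho_t(q)^TM\xi,\qquad|\dot V+2cV|\le C(c+\nu)\|\xi\|\,\eta.\tag{21}$$

Let $\chi(t)=\max_{\tau\le t'\le t}e^{c(t'-\tau)}\|\xi(t')\|$. We multiply (21) by $e^{2c\theta}$ and integrate. With (20) and (4), this gives

$$e^{2c\theta}V(t)\le C\|\xi(\tau)\|^2+C\kappa^3\|\xi(\tau)\|\,\chi(t).$$

Also $e^{c\theta}\eta(t)\le C\kappa^2\|\xi(\tau)\|$, by (20) and (4). Substituting both bounds in (10) and taking the maximum over $[\tau,t]$, we find

$$\chi(t)^2\le C\kappa^4\|\xi(\tau)\|^2+C\kappa^3\|\xi(\tau)\|\,\chi(t).$$

Hence $\chi(t)\le C\kappa^3\|\xi(\tau)\|$, which is (18).

It remains to bound $\|\xi\|$ from below. If $\eta(0)>0$, the claim follows from $\eta\le C\|\xi\|$ and the left inequality in (20). If $\eta(0)=0$, then $r(q)^TM\xi$ vanishes for all $r$ and $t$, so $V(t)=e^{-2ct}V(0)$ by (21). In this case $V(0)>0$ by (10), and the claim follows from $V\le C\|\xi\|^2$. ∎

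We can now state the main result.

**Theorem 4.2.** Let $m\ge2$ and let $\mathcal S$ be a compact set of admissible shapes for $\mathbb G$. There is a constant $C$, depending only on $\mathbb G$ and $\mathcal S$, with the following property. Take any maneuver $q(t)$ as in Definition 2.2 and any gain $c>0$, and let $\kappa=1+\nu/c$. Suppose that

$$\delta:=\min_g\|p(0)-g(q(0))\|\le\frac{\sigma_0}{C\kappa^7},\tag{22}$$

where the minimum is over rigid displacements. Then the solution of (5) and (16) exists for all $t\ge0$, and there is a constant rigid displacement $g(z)=Qz+a$ such that

$$\|p(t)-g(q(t))\|+\frac{\|\dot p(t)-Q\dot q(t)\|}{c+\nu}\le C\kappa^6\,\delta\,e^{-ct},\qquad t\ge0.\tag{23}$$

In particular, the errors in all the inter-agent distances and velocities converge to zero with rate $c$.

*Proof.* Rigid displacements map solutions to solutions, so we may assume that the identity attains the minimum in (22). Then $x(0)=p(0)-q(0)$ has norm $\delta$ and is orthogonal to $\mathcal T(q(0))$. If $\delta=0$ then $p=q$, so let $\delta>0$.

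*Step 1: a moving frame.* For $\|x\|\le\sigma_0/C_1$, define a rigid field $r_t(z)=b_t+\Omega_tz$, depending on $t$ and $x$, by requiring

$$r(q)^Tr_t(q+x)=r(q)^T\big((K+K^T)x+h(t,x)\big)\quad\text{for all rigid fields }r.\tag{24}$$

We take $C_1$ so large that Lemma 3.5 applies and that, by (2), $\|r(q+x)-r(q)\|\le\frac12\|r(q)\|$ for every rigid field $r$. Then $r(q)^Tr(q+x)\ge\frac12\|r(q)\|^2$, so the square linear system (24) has a unique solution. It is continuous in $t$ and smooth in $x$, and taking $r=r_t$ gives

$$\|r_t(q)\|\le C(c+\nu)\|x\|.\tag{25}$$

Let $x(t)$ and $g_t(z)=Q_tz+a_t$ solve

$$\dot x=Kx+h(t,x)-r_t(q+x),\qquad\dot Q_t=Q_t\Omega_t,\qquad\dot a_t=Q_tb_t,\tag{26}$$

with $g_0$ the identity. The derivative of $g_t(q+x)$ is $Q_t(\dot q+Kx+h)$. By (17) and the frame invariance of (16), this is the control action at $g_t(q+x)$. By uniqueness of solutions, $p=g_t(q+x)$ as long as $\|x\|\le\sigma_0/C_1$. Moreover, (7) and (24) give $\frac{d}{dt}\big(r(q)^Tx\big)=0$ for each fixed $r$. Hence $x(t)=P(t)x(t)$.

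*Step 2: decay of the shape error.* The first equation in (26) can be written as $\dot x=Kx+\tilde h-r_t(q)$, where $\tilde h=h-\Omega_tx$. By (2), (17) and (25),

$$\|\tilde h\|\le C(c+\nu)\|x\|^2/\sigma_0.$$

Let $\Phi(t,\tau)$ be the transition matrix of $K$. By (7) it maps $\mathcal T(q(\tau))$ onto $\mathcal T(q(t))$. The term $r_\tau(q(\tau))$ therefore disappears when we apply $P(t)$ to the variation of constants formula:

$$x(t)=P(t)\Phi(t,0)x(0)+\int_0^tP(t)\Phi(t,\tau)\,\tilde h(\tau)\,d\tau.$$

Let $\chi(t)=\max_{0\le t'\le t}e^{ct'}\|x(t')\|$. From (18) and $(c+\nu)\int_0^\infty e^{-c\tau}d\tau=\kappa$ we obtain a constant $C_2\ge1$ such that

$$\chi(t)\le C_2\kappa^3\delta+C_2\kappa^4\chi(t)^2/\sigma_0.$$

Choose the constant in (22) larger than both $4C_2^2$ and $2C_1C_2$. The value $\chi=2C_2\kappa^3\delta$ then violates the last inequality, and it is smaller than $\sigma_0/C_1$. Since $\chi$ is continuous and $\chi(0)=\delta$, this value is never reached. So the solution exists for all $t\ge0$, and

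$$\|x(t)\|\le2C_2\kappa^3\delta\,e^{-ct}.\tag{27}$$

*Step 3: convergence of the frame.* Fix $t$. For $\tau\ge t$, the estimates (3), (25) and (27) give

$$\Big\|\frac{\partial}{\partial\tau}g_\tau(q(t))\Big\|=\|r_\tau(q(t))\|\le C\big(1+\nu(\tau-t)\big)^2(c+\nu)\,\kappa^3\delta\,e^{-c\tau}.$$

This bound is integrable in $\tau$, and the points of $q(t)$ affinely span $\mathbb R^m$. Thus $g_\tau$ converges to a rigid displacement $g(z)=Qz+a$, and by (4),

$$\|g(q(t))-g_t(q(t))\|\le C\kappa^6\delta\,e^{-ct}.$$

Together with (27), this bounds the position error in (23). Applying (2) to $g-g_t$ gives $\sigma(t)\|Q-Q_t\|\le C\kappa^6\delta e^{-ct}$. The bound on the velocity error now follows from (1) and

$$\dot p-Q\dot q=(Q_t-Q)\dot q+Q_t(Kx+h).\qquad∎$$

**Remark 4.3.** For $c\ge\nu$ we have $\kappa\le2$, so the radius in (22) does not depend on the speed or the gain. For smaller gains the guaranteed radius shrinks, and we have not optimized the powers of $\kappa$. The theorem applies from any initial time with the same constants. One may thus use a large gain during a finite transient and then keep an arbitrarily small one for the rest of the mission. The theorem does not cover scalings that collapse the formation to a point or grow exponentially. Nor does it say that the blocks $K_{ij}$ are small. They grow linearly with the speed, as the parameters $\mu_{ij}$ in (6) do, and the constant in (14) depends on the shape.

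In the plane, the same construction can be carried out with complex weights in the sense of [16], and the closed loop is then linear. We identify $\mathbb R^2$ with $\mathbb C$, write $\iota$ for the imaginary unit and $A^H$ for the conjugate transpose, and assume that the local frames have the same handedness.

**Theorem 4.4.** Let $p^*\in\mathbb C^n$ be an admissible shape. Assume either that some five of its points have no four on a common circle or line, or that $n\ge4$ and all its points lie on a circle. Let $q(t)=a(t)\mathbf 1+b(t)p^*$ be a maneuver. There are complex weights $K_{ij}$, real-linear in $(c,\dot a/b,\dot b/b)$, such that the law

$$u_i=\sum_{j\in\mathcal N_i}K_{ij}z_{ij}\tag{28}$$

has the following property. For every $c>0$ and every $p(0)\in\mathbb C^n$ there are $a_\infty,b_\infty\in\mathbb C$ with

$$\|p(t)-a_\infty\mathbf 1-b_\infty q(t)\|\le C\kappa^6\delta\,e^{-ct},\qquad t\ge0,$$

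where $\delta$ is the distance from $p(0)$ to $\operatorname{span}_{\mathbb C}\{\mathbf 1,p^*\}$. Moreover, $b_\infty\ne0$ for all $p(0)$ outside a complex hyperplane.

*Proof.* We first find nonzero real numbers $M_i$, exactly two of them negative, such that

$$\sum_iM_i\,\big(1,\ \operatorname{Re}p_i^*,\ \operatorname{Im}p_i^*,\ |p_i^*|^2\big)=0.\tag{29}$$

Let $\mathcal I$ consist of the five given points in the first case, and of any four points in the second. The vectors in (29) indexed by $\mathcal I$ span all the others, and they satisfy a linear relation with no zero coefficient. This relation implies $\sum_{i\in\mathcal I}M_i|p_i^*-p_j^*|^2=0$ for each $j\in\mathcal I$, so each sign occurs at least twice. After a change of sign if necessary, exactly two coefficients are negative. We give a small positive weight to every point outside $\mathcal I$, and restore (29) by a small correction of the weights in $\mathcal I$.

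Let $M=\operatorname{diag}\{M_i\}$ and $U=[\,\mathbf 1\ \ p^*\,]$. Then (29) says that $U^HMU=0$. Put

$$N=M\,\big[\,c\mathbf 1\quad(\dot a/b)\mathbf 1+(c+\dot b/b)p^*\,\big],$$

so that $U^HN=0$. We claim that $\Sigma U=N$ has a distributed skew-Hermitian solution. As in Lemma 3.3, let $Y$ satisfy $\operatorname{Re}\operatorname{tr}(Y^H\Sigma U)=0$ for all distributed skew-Hermitian $\Sigma$. Then $X=YU^H$ satisfies $X_{ij}=\overline{X_{ji}}$ on the diagonal and on the edges. Its entries have the form $X_{ij}=S_i+W_i\overline{p^*_{ij}}$ with $S_i$ real. The imaginary and real parts of $X_{ij}=\overline{X_{ji}}$ are

$$\operatorname{Im}\big((W_j-W_i)\overline{p^*_{ij}}\big)=0,\qquad S_j-S_i=\operatorname{Re}\big((W_i+W_j)\overline{p^*_{ij}}\big).$$

The first equation on the edges gives $(\iota W_i)_{i\in\mathcal V}\in\mathcal T(p^*)$. So it holds for all pairs, and $W_i$ is a real-affine function of $p_i^*$. By Lemma 3.2 the second equation also holds for all pairs. Thus $X$ is Hermitian, which implies $Y=US$ for some matrix $S$. Then $Y^HN=0$, and the claim follows.

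Take the solution $\Sigma$ of least norm and set $K=M^{-1}\Sigma-cI$. Then

$$K\mathbf 1=0,\qquad Kq=\dot q,\qquad MK+K^HM=-2cM,\qquad\|K\|\le C(c+\nu),$$

and the closed loop under (28) is $\dot p=Kp$.

Now replace the rigid fields by the fields $z\mapsto a'+b'z$ with $a',b'\in\mathbb C$, so that $\mathcal T(q)$ is replaced by $\operatorname{span}_{\mathbb C}\{\mathbf 1,p^*\}$. This space has real dimension four. The real form $\operatorname{Re}(x^HMx')$ vanishes on it, is nondegenerate, and has four negative eigenvalues. Hence the proof of (10) applies. So does the proof of Proposition 4.1, which uses only (3), (4), (7), (8), (10), Lemma 3.1 a) and the bound on $K$.

We conclude that $p=\xi+\rho_t(q)$, where $\|\xi(t)\|\le C\kappa^3\delta e^{-ct}$ and (19) holds. Integrating $\dot\rho_\tau(q(t))$ over $\tau\ge t$ with (3) and (4) shows that $\rho_t$ converges to a field $z\mapsto a_\infty+b_\infty z$, and gives the stated bound. Finally, $b_\infty$ is a complex-linear function of $p(0)$, and it equals $1$ at $p(0)=q(0)$. ∎

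For the shapes and maneuvers that it covers, Theorem 4.4 removes the gain condition of [7, Theorem 3] and allows time-varying commands. The result in [7] applies to the larger class of 2-rooted graphs and also allows exponential scaling.

## V. EXAMPLES

We first show that no choice of the parameters in (6) can remove the gain condition. Consider an equilateral triangle of side $d$ that translates with speed $v_0>0$, in the direction from agent 1 to the midpoint of the opposite side. Each agent has two independent unit vectors, so the parameters are unique. With $\mu=v_0/\sqrt3$, they are

$$\mu_{12}=\mu_{13}=\mu_{23}=\mu_{32}=\mu,\qquad\mu_{21}=\mu_{31}=-2\mu.$$

By symmetry, isosceles triangles with apex at agent 1 remain isosceles. Let $d+e_1$ be the length of the legs, let $d+e_2$ be that of the base, and put $k=(d+e_2)/(2(d+e_1))$. Then (6) gives

$$\dot e_1=-c\big((3-2k^2)e_1+ke_2\big)+\mu(2k^2-k),\qquad\dot e_2=-2c(ke_1+e_2)+\mu(4k-2).$$

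To first order $k=\frac12+(e_2-e_1)/(2d)$, so the linearization satisfies

$$\frac{d}{dt}(e_2-e_1)=\frac32\Big(\frac{v_0}{\sqrt3\,d}-c\Big)(e_2-e_1).$$

Under (6), the triangle is therefore unstable whenever $c<v_0/(\sqrt3\,d)$. Under (16), it is locally exponentially stable for all $c>0$ and all $v_0$.

Our second example is the square with one diagonal that is simulated in [1]. Let $p^*=(1,\iota,-1,-\iota)^T$, up to normalization, and let $(2,4)$ be the only pair that is not an edge. The points lie on a circle, and $M=\operatorname{diag}\{1,-1,1,-1\}$ satisfies (29). Write $\alpha=\dot a/b$, $\beta=\dot b/b$ and $p_j=\sum_{k=0}^3y_k\,\iota^{k(j-1)}$. The coordinates $y_0$ and $y_1$ describe the position, orientation and scale, while $y_2$ and $y_3$ describe the shape error. A solution $K$ of the design equations of Theorem 4.4 is given by

$$\begin{aligned}
\dot y_0&=\alpha y_1-\iota(\operatorname{Im}\beta)\,y_2+\iota(\operatorname{Im}\alpha)\,y_3, &\qquad \dot y_2&=-2c\,y_2,\\
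\dot y_1&=\beta y_1+\iota(\operatorname{Im}\alpha)\,y_2+\iota(\operatorname{Im}\beta)\,y_3, &\qquad \dot y_3&=-\bar\alpha\,y_2-(2c+\bar\beta)\,y_3.
\end{aligned}$$

Substitution shows that $K_{24}=K_{42}=0$, and that $p^HMp=8\operatorname{Re}(\bar y_0y_2+\bar y_1y_3)$ is proportional to $e^{-2ct}$. Both $y_2$ and $\bar a\,y_2+\bar b\,y_3$ are proportional to $e^{-2ct}$ as well. Along a maneuver, $|b|$ is bounded away from zero and $|a|$ grows at most polynomially. The shape error therefore tends to zero exponentially for every $c>0$.

## VI. CONCLUSIONS

We have shown that maneuvering an infinitesimally rigid formation without a common frame does not require a gain that dominates the speed. For admissible shapes and maneuvers satisfying (1), the sensing graph supports a motion term that conserves an indefinite quadratic form of the linearized error, and the formation then converges locally at any prescribed rate $c>0$. In the plane, under the hypotheses of Theorem 4.4, the convergence is global up to a constant similarity. We do not know whether a law that is linear in the gain and the commands can also fix the absolute scale, on general rigid graphs, with a region of attraction that is independent of the speed.
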